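\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\le_{cx}}

\title{Sharp Diversification Bounds for the Magnitude and Propensity of I.I.D.\ Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The magnitude-propensity pair $(m_X,p_X)$ of Faugeras and Pag\`es describes a non-negative risk $X$ with $0<\E[X^2]<\infty$ through its best quadratic quantization on two points $\{0,m_X\}$. We determine how far this pair can deteriorate when $n\ge2$ independent copies of $X$ are pooled. Their sum $S_n$ always satisfies
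\[
m_{S_n}\le \max(n,\kappa)\,m_X,\qquad p_{S_n}\ge \min(1,n/\kappa^2)\,p_X,
\]
where $\kappa\approx5.1065$ is the root larger than $2$ of $\kappa^2-4\kappa=4\ln(\kappa-1)$. Both constants are optimal for every $n$. Hence, among pool sizes $n\ge2$, averaging is guaranteed not to raise the magnitude exactly when $n\ge6$, and not to lower the propensity exactly when $n\ge27$. No shape condition on the distribution and no uniqueness of the pair are needed. The proof compares the pool with a pool of Pareto risks of index two.
\end{abstract}

\section{Introduction and outline}

Insurance rests on pooling: the average $\overline X_n=S_n/n$ of $n$ independent copies of a loss $X$ should be less risky than $X$. For Expected Shortfall this is true for every $n$, by subadditivity. For Value-at-Risk at a fixed level $\alpha$, no pool size guarantees it: a Bernoulli loss with $P(X=0)=\alpha$ has $VaR_\alpha(X)=0<VaR_\alpha(\overline X_n)$ for all $n\ge2$.

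Faugeras and Pag\`es \cite{FP} evaluate a risk by a magnitude $m_X$ and a propensity $p_X$, chosen so that $(1-p_X)\delta_0+p_X\delta_{m_X}$ is as close as possible to the law of $X$. The magnitude is at once an Expected Shortfall and twice a Value-at-Risk, at a level $1-p_X$ which depends on $X$. It is thus not clear which of the two behaviours it inherits. A constant loss $c$ has the pair $(c,1)$, so one expects pooling to trade magnitude for propensity. This leads to the question studied here:
\begin{quote}
\emph{Is there a pool size which guarantees $m_{\overline X_n}\le m_X$, or $p_{\overline X_n}\ge p_X$, whatever the distribution of $X$? If so, which one?}
\end{quote}

The question is not answered by the law of large numbers, which gives a pool size depending on $X$. Nor is it answered by the convex order, since the magnitude is not monotone for that order. The pair is the location of the optimum of a non-convex problem, and a small change of the law can move it arbitrarily far.

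We give a complete answer. Let $\kappa$ be the unique root in $(2,\infty)$ of
\begin{equation}\label{eq:kappa}
\kappa^2-4\kappa=4\ln(\kappa-1).
\end{equation}
One has $5.1<\kappa<5.11$, so that $26<\kappa^2<27$. For $n\ge2$, we prove that
\begin{equation}\label{eq:main}
\sup_X\frac{m_{\overline X_n}}{m_X}=\max\Big(1,\frac{\kappa}{n}\Big),\qquad
\inf_X\frac{p_{\overline X_n}}{p_X}=\min\Big(1,\frac{n}{\kappa^2}\Big),
\end{equation}
where $X$ ranges over the non-negative variables with $0<\E[X^2]<\infty$. A pool of six therefore never has a larger magnitude per policy than one risk, while a pool of five may. For the propensity, $27$ risks are enough and $26$ are not.

The paper is organized as follows. Section \ref{sec:setting} recalls the definition of the pair, shows on a three-point example that pooling can go the wrong way, and discusses earlier work. Section \ref{sec:theory} proves \eqref{eq:main}: we first study sums of Pareto risks, then derive the bounds (Theorems \ref{thm:m} and \ref{thm:p}) and their optimality (Proposition \ref{prop:sharp}). Section \ref{sec:illus} gives numerical values and examples showing the role of the i.i.d.\ assumption. Section \ref{sec:conclusion} concludes. Three elementary inequalities are checked in the Appendix.

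\section{Pooling on the magnitude and propensity scales}\label{sec:setting}

\subsection{The pair as a point of contact with a hyperbola}

A \emph{risk} is a random variable $W\ge0$ with $0<\E[W^2]<\infty$. We use the quantization form of the definition in \cite{FP}.

\begin{definition}
A magnitude-propensity pair of a risk $W$ is a pair $(m_W,p_W)$ such that $m_W$ minimizes $m\mapsto\E[W^2\wedge(W-m)^2]$ on $(0,\infty)$ and $p_W=P(W>m_W/2)$. We call $m_W/2$ its threshold.
\end{definition}

The value $p_W=1$ is allowed. A risk may have several pairs, and our bounds hold for any choice among them. Multiplying $W$ by $c>0$ multiplies $m_W$ by $c$ and leaves $p_W$ unchanged.

For an integrable $W\ge0$, we write $\E[W;A]=\E[W\mathbf 1_A]$ and
\[
\pi_W(s)=\E(W-s)_+,\qquad R_W(s)=s\,\pi_W(s),\qquad r_W=\sup_{s>0}R_W(s).
\]
The next lemma is essentially a restatement of the characterization in \cite{FP}. It says that a threshold is a point where the stop-loss transform $\pi_W$ touches the lowest hyperbola $r/s$ lying above it.

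\begin{lemma}\label{lem:contact}
Let $W$ be a risk.
\begin{enumerate}
\item[i)] The thresholds of $W$ are the maximizers of $R_W$, and there is at least one.
\item[ii)] If $(2a,p)$ is a pair of $W$, then $\E[W\mid W>a]=2a$, $r_W=pa^2$, and
\begin{equation}\label{eq:tangent}
\pi_W(s)\ge p\,(2a-s),\qquad s\in\mathbb R.
\end{equation}
\item[iii)] $4r_W=\max_{P(A)>0}\E[W;A]^2/P(A)$. In particular, $r_W\ge(\E[W]/2)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) One has $W^2\wedge(W-2s)^2=W^2-4s(W-s)_+$. The function $R_W$ is continuous, vanishes at $0$, and is at most $\E[W^2;W>s]/4$, which tends to $0$ at infinity.

ii) The convex function $\pi_W$ lies below $r_W/s$ and touches it at $a$. It is thus differentiable at $a$, with slope $-p=-r_W/a^2$. Then $\pi_W(a)=pa$, which gives the conditional mean. Inequality \eqref{eq:tangent} is the tangent inequality at $a$.

iii) Maximize $R_W(s)\ge s(\E[W;A]-sP(A))$ over $s$. Equality holds for $A=\{W>a\}$, by ii).
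\end{proof}

When $W$ takes finitely many values, it is thus enough to compare, over its atoms $x$, the \emph{scores} $\E[W;W\ge x]^2/P(W\ge x)$. If a single atom $x$ has the top score, the only pair is $(\E[W\mid W\ge x],P(W\ge x))$.

\subsection{Pooling may go the wrong way}

\begin{example}\label{ex:three}
Let $X$ take the values $0,2,7$ with probabilities $0.81$, $0.16$, $0.03$. The scores are $0.281$, $1.478$, $1.470$, hence
\[
(m_X,p_X)=(53/19,\ 0.19)\approx(2.79,\ 0.19).
\]
The sum $S_2$ has atoms $0,2,4,7,9,14$, with scores $1.12$, $3.27$, $3.46$, $3.26$, $0.93$, $0.18$. Therefore
\[
(m_{\overline X_2},p_{\overline X_2})=(2708/847,\ 0.0847)\approx(3.20,\ 0.085).
\]
Sharing two independent losses has raised the magnitude and more than halved the propensity.
\end{example}

\begin{remark}[On the convex order]
Since $\overline X_2\cx X$, Example \ref{ex:three} contradicts the monotonicity of the magnitude in the convex order, stated in the 2021 preprint version of \cite{FP}. The argument given there compares the functions $a\mapsto\E[X\mid X>a]$. That comparison defines the mean residual life order, and does not follow from the convex order. Our results show how much of the expected diversification property survives.
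\end{remark}

\subsection{Earlier work}

Bonollo, Grasselli, Mori and Oz \cite{BGMO} extend the pair to three points and apply it to banking data. The maximization of $R_W$ also describes a supplier facing a linear demand with random intercept $W$. In that setting, Leonardos, Melolidakis and Koki \cite{LMK} obtain the same fixed point equation. Under a shape condition ensuring uniqueness, they order optimal prices by the mean residual life order, and they show that the usual stochastic order does not suffice. In their terms, \eqref{eq:main} says that averaging at least six i.i.d.\ square-integrable intercepts never raises the optimal price.

The closest method comes from the theory of bundling. Hart and Nisan \cite{HN} bound $\sup_s sP(S_n\ge s)$ by dominating each summand by the equal-revenue law $P(Y\ge s)=1/s$; see also \cite{LY,Kupfer}. We borrow this idea one integration higher, with the convex order and the law whose stop-loss transform is $1/s$. Those works compare optimal \emph{values}. Our problem is to locate the \emph{maximizers}, which requires upper and lower bounds agreeing to second order in $p_X$.

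Failures of diversification for infinite-mean losses are studied in \cite{CEW}, and diversification axioms for i.i.d.\ losses in \cite{IID}. We know of no earlier distribution-free bound on the magnitude or the propensity of a pool in terms of those of one risk.

\section{Theoretical analysis}\label{sec:theory}

We use three standard facts on the convex order of integrable variables, see \cite[Section 3.A]{SS}. One has $W\cx W'$ if and only if $\E[W]=\E[W']$ and $\pi_W\le\pi_{W'}$. The order is preserved by independent sums. Averages of i.i.d.\ variables decrease in this order with the number of terms.

\subsection{Sums of Pareto risks}

Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with $P(Y>s)=s^{-2}$, $s\ge1$. Then $\pi_Y(s)=2-s$ for $s\le1$, and $\pi_Y(s)=1/s$ for $s\ge1$. Put $\Sigma_k=Y_1+\dots+Y_k$, $\pi_k=\pi_{\Sigma_k}$ and $R_k=R_{\Sigma_k}$, with $\Sigma_0=0$.

We need two comparisons. First, $Y-1$ is stochastically larger than an exponential variable of rate $2$, since $(1+x)^{-2}\ge e^{-2x}$. Second, $Y\cx\widetilde Y$, where $\pi_{\widetilde Y}$ is the linear interpolation of $\pi_Y$ at the integers. Thus $P(\widetilde Y>j)=1/(j(j+1))$ for integers $j\ge1$, and $\widetilde Y$ takes the values $1,2,3,4$ with probabilities $\frac12,\frac13,\frac1{12},\frac1{30}$.

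\begin{lemma}\label{lem:pareto}
\begin{enumerate}
\item[i)] For $s>0$, $R_k(ks)/k^2$ is non-increasing in $k\ge1$. In particular $R_k\le k^2$.
\item[ii)] For $k\ge1$ and $s>0$,
\begin{equation}\label{eq:ode}
s\pi_k'(s)+(2k-1)\pi_k(s)=2k\,\pi_{k-1}(s-1),
\end{equation}
and $R_k$ is non-increasing on $[k,\infty)$.
\item[iii)] For $s\ge2$, $R_2(s)=2+4/s+4\ln(s-1)/s^2$. Thus $R_2(\kappa)=3$, and $R_2>3$ on $[2,\kappa)$.
\item[iv)] The following are upper bounds for $\pi_k(s)$:
\[
\begin{array}{c|cccccc}
 & k=1&k=2&k=3&k=4&k=5&k=6\\ \hline
s=5& & &3/2&49/16& & \\
s=6&1/6&0.475&53/48&55/24&129/32& \\
s=7&1/7&0.389&461/540&83/48&19/6&5.003
\end{array}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) One has $R_k(ks)/k^2=s\,\pi_{\Sigma_k/k}(s)$ and $R_1\le1$.

ii) The minimum $M$ of $Y_1,\dots,Y_k$ satisfies $P(M>x)=x^{-2k}$. Given $M$, the other terms divided by $M$ are independent copies of $Y$. Hence $\Sigma_k$ has the law of $M(1+\Sigma_{k-1})$, with independent factors, and
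\[
s^{2k-1}\pi_k(s)=2k\int_0^s u^{2k-2}\pi_{k-1}(u-1)\,du.
\]
Differentiation gives \eqref{eq:ode}. Next, fix $s\ge k$ and set $g_j=\E(\Sigma_j-j-(s-k))_+$. This sequence is convex in $j$, because the $Y_i-1$ are i.i.d.\ and non-negative, and $g_0=0$. By \eqref{eq:ode},
\[
R_k'(s)=2\big(kg_{k-1}-(k-1)g_k\big)\le0.
\]

iii) Integrate $(s^3\pi_2)'=4s^2/(s-1)$ from $s=2$, where $\pi_2=2$. The convex function $s^2-4s-4\ln(s-1)=s^2(3-R_2(s))$ is negative at $2$ and vanishes at $\kappa$.

iv) The first two columns follow from the explicit formulas. For the others, write $\pi_k(s)=2k-s+\E(s-\Sigma_k)_+$. For $k=3,4,5$, replace $Y$ by $\widetilde Y$. The probabilities that the new sum equals $k,k+1,\dots$ are $2^{-k}$ times
\[
1,\ 2,\ \tfrac{11}6,\ \tfrac{157}{135}\quad(k=3);\qquad 1,\ \tfrac83,\ \tfrac{10}3\quad(k=4);\qquad 1,\ \tfrac{10}3\quad(k=5),
\]
which gives the entries. For $k=6$, the exponential comparison gives, with $N$ a Poisson variable of mean $2$,
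\[
\E(7-\Sigma_6)_+\le\tfrac12\E(N-6)_+=\tfrac{74}5e^{-2}-2<0.003.\qedhere
\]
\end{proof}

The next estimate is the main analytic tool. It is an equality for $k=2$ and $s=\kappa$.

\begin{proposition}[Cubic bound]\label{prop:cubic}
For all $k\ge0$ and $s\ge\kappa$,
\[
R_k(s)\le k+\frac{\kappa}{4s}\,k^2(k-1).
\]
\end{proposition}

\begin{proof}
Set $H_k(s)=s(R_k(s)-k)$. For $k=0,1$, it vanishes on $[1,\infty)$. The function $H_2(s)=4+4\ln(s-1)/s$ decreases on $[5,\infty)$ and equals $\kappa$ at $\kappa$, which settles $k=2$. Also $H_2\le5.2$ on $[2,\infty)$, since $\ln(s-1)\le0.3s$.

For $k\ge3$, we prove by induction that
\[
H_k\le A_k:=\tfrac54k^2(k-1)\quad\text{on }[5,\infty),
\]
which is enough as $\kappa>5$. With $\rho=s/(s-1)$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:odeH}
sH_k'(s)+(2k-3)H_k(s)=2k(k-1)\rho+2k\rho^2H_{k-1}(s-1).
\end{equation}
Suppose that $H_k(s_k)\le A_k$, and that the right-hand side is at most $(2k-3)A_k$ on $[s_k,\infty)$. Then $s^{2k-3}(H_k-A_k)$ is non-increasing there, so $H_k\le A_k$ on $[s_k,\infty)$.

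\emph{Case $k=3$.} Take $s_3=5$. The table gives $H_3(5)\le22.5=A_3$. The right-hand side of \eqref{eq:odeH} is at most $15+6\cdot\frac{25}{16}\cdot5.2=63.75<3A_3$.

\emph{Case $k=4$.} Take $s_4=6$. On $[5,6]$, the table and the convexity of $\pi_4$ give
\[
H_4(s)\le\frac{s^2(332-37s)}{48}-4s<60=A_4,
\]
the maximum of this cubic being below $59.2$ (near $s=5.68$). For $s\ge6$, the right-hand side of \eqref{eq:odeH} is at most $28.8+8\cdot1.44\cdot22.5=288<5A_4$.

\emph{Case $k\ge5$.} Take $s_k=7k/5$. If $s\le5k/4$, then $H_k(s)\le s(k^2-k)\le A_k$. If $5k/4\le s\le s_k$, put $u=5s/k\in[6,7]$. Lemma \ref{lem:pareto} i) gives $R_k(s)\le k^2R_5(u)/25$ and $R_5(u)/25\le1$. Together with the table, this yields
\[
\frac{H_k(s)}{k^2(k-1)}\le\frac{u^2\pi_5(u)}{125}\le\frac{u^2(885-83u)}{96\cdot125}\le\frac{49\cdot19}{6\cdot125}<\frac54,
\]
because the last cubic increases on $[6,7]$. For $s\ge s_k$, one has $\rho\le7k/(7k-5)$ and $H_{k-1}(s-1)\le A_{k-1}$. The required bound on the right-hand side of \eqref{eq:odeH} then follows from
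\[
\tfrac{56}5(7k-5)+98k(k-1)(k-2)\le(2k-3)(7k-5)^2.
\]
This is the inequality $7k^2-14.4k-19\ge0$, which holds for $k\ge5$.
\end{proof}

\subsection{Comparison of a general pool with a Pareto pool}\label{sec:comparison}

Fix $n\ge2$, a risk $X$, and i.i.d.\ copies $X_1,\dots,X_n$ with sum $S=S_n$. After scaling, the chosen pairs are
\[
(m_X,p_X)=(2,p),\qquad (m_S,p_S)=(2t,q).
\]
By Lemma \ref{lem:contact}, $r_X=p$ and $2p\le\E[X]\le2\sqrt p$. We keep the following notation until the end of Section \ref{sec:prop}:
\[
b=\frac{\E[X]}{2p}\ge1,\qquad \theta=pb^2\le1,\qquad \Lambda=n\theta,\qquad y=(n-1)p,\qquad \ell=\frac{r_S}{np}=\frac{qt^2}{np},
\]
\[
h=h_n(p)=\frac{np}{1-(1-p)^n}=\Big(\int_0^1(1-up)^{n-1}du\Big)^{-1}>1.
\]
The number $b$ accounts for the small losses: $b=1$ when $X$ has no mass in $(0,1]$. For $j\ge1$, let $S_j^*=\Sigma_K$, where $K$ is binomial with parameters $(j,\theta)$ and independent of the $Y_i$.

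\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[i)] $bS/n\cx S_j^*/j$ for $1\le j\le n$.
\item[ii)] The law of $X$ given $X>1$ is smaller than that of $Y$ in the convex order.
\item[iii)] $\ell\ge\Lambda$ and $\ell\ge h+2(b-1)y$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) One has $\E[bX]=2\theta$ and $\pi_{bX}(s)\le\theta/s$ for $s>0$. By convexity, $\pi_{bX}(s)\le\theta(2-s)$ on $[0,1]$. Thus $\pi_{bX}\le\theta\pi_Y=\pi_{S_1^*}$ on $[0,\infty)$, that is, $bX\cx S_1^*$. It remains to note that $S_j^*$ is a sum of $j$ independent copies of $S_1^*$.

ii) This law lives on $(1,\infty)$ and has mean $2$. Its stop-loss transform at $s\ge1$ is $\pi_X(s)/p\le1/s$.

iii) The first bound is $r_S\ge(\E[S]/2)^2$. For the second, let $P_k=1-(1-p)^k$ and $A=\{\max_iX_i>1\}$. Then $P(A)=P_n$ and
\[
\E[S;A]=n\big(2p+\E[X;X\le1]P_{n-1}\big)=2np\big(1+(b-1)P_{n-1}\big).
\]
Lemma \ref{lem:contact} iii) gives $\ell\ge h(1+(b-1)P_{n-1})^2$. Finally $hP_{n-1}\ge y$, because $P_k/k$ is non-increasing in $k$.
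\end{proof}

To locate $t$, we compare the tangent \eqref{eq:tangent} of the pool with the Pareto majorant, at a point lying to the right of the threshold. Define, for $x\ge1$,
\[
\Psi(x)=\max_{0\le\delta\le1/2}(1+\delta)\big((1-\delta^2)x-1\big)\ge0.
\]
Each affine function in this maximum has slope at least $1$. Hence $\Psi(x')\ge\Psi(x)+x'-x$ for $x'\ge x$, and
\begin{equation}\label{eq:Psilow}
\Psi(\ell)\ge\Psi(h)+2(b-1)y.
\end{equation}
We also set
\[
U=\frac{by}4\big(2+(n-2)\theta\big),\qquad U_0=\frac y4\big(2+(n-2)p\big).
\]
Using $b^3-1\le\frac32(b-1)(b^2+1)$, one gets
\begin{equation}\label{eq:UU0}
U-U_0\le(b-1)y\Big(\frac12+\frac38(n-2)(\theta+p)\Big).
\end{equation}

\begin{proposition}[Location of the threshold]\label{prop:locate}
\begin{enumerate}
\item[i)] If $t\ge\kappa$, then $t\,\Psi(\ell)\le\kappa U$.
\item[ii)] Let $1\le j\le n$, $s\ge j$ and $v=\min(jbt/n,\,s)$. If $2v\ge s$, then
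\[
(j\theta)^2\,\frac{2v-s}{v^2}\le\pi_{S_j^*}(s).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
i) The risk $bS$ has the pair $(2bt,q)$, and $qb^2t^2=\Lambda\ell$. Take $s=(1+\delta)bt\ge\kappa$. Inequality \eqref{eq:tangent} gives $R_{bS}(s)\ge(1-\delta^2)\Lambda\ell$. On the other hand, Lemma \ref{lem:compare} i) and Proposition \ref{prop:cubic} give
\[
R_{bS}(s)\le\E[K]+\frac\kappa{4s}\E[K^2(K-1)]=\Lambda\Big(1+\frac{\kappa U}{(1+\delta)t}\Big),
\]
since $\E[K^2(K-1)]=n(n-1)\theta^2(2+(n-2)\theta)$. Compare the two bounds and maximize over $\delta$.

ii) The risk $W=jbS/n$ has the threshold $u=jbt/n$. It satisfies $W\cx S_j^*$ and $r_W\ge(j\theta)^2$. If $u\le s$, then \eqref{eq:tangent} reads $r_W(2u-s)/u^2\le\pi_W(s)$, and the claim follows. If $u>s$, then Lemma \ref{lem:pareto} ii) gives
\[
r_W=R_W(u)\le R_{S_j^*}(u)\le R_{S_j^*}(s),
\]
which is the claim for $v=s$.
\end{proof}

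The last ingredient involves only the numbers $n$ and $p$. It is proved in the Appendix.

\begin{lemma}\label{lem:elem}
\begin{enumerate}
\item[i)] If $n\le5$ and $y\le2$, then $\Psi(h)>U_0$.
\item[ii)] If $n\ge6$ and $p\le1/2$, then $\Psi(h)\ge\frac{16}{3n}U_0$.
\item[iii)] If $y\le3$, then $\sqrt h\ge1+y/4$ and $\sqrt h\,\Psi(h)\ge U_0$.
\end{enumerate}
\end{lemma}

\subsection{The magnitude of a pool}

\begin{theorem}\label{thm:m}
Let $X$ be a risk and $S_n$ the sum of $n\ge2$ independent copies of $X$. For any pair of $X$ and any pair of $S_n$,
\[
m_{S_n}\le\max(n,\kappa)\,m_X.
\]
Equality holds if and only if $n\ge6$ and $p_X=1$.
\end{theorem}

\begin{proof}
Put $\tau=\max(n,\kappa)$ and assume $t\ge\tau$. We show that $n\ge6$, $t=n$ and $p=1$. This proves the theorem, because $p=1$ conversely implies $2t=\E[S\mid S>t]\ge\E[S]=2n$.

\medskip\noindent
\emph{Case 1: $n\le5$ and $(n-1)\theta\le2$, or $n\ge6$ and $\theta\le1/2$.}
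Since $p\le\theta$ and $\kappa<16/3$, Lemma \ref{lem:elem} gives $\Psi(h)>\kappa U_0/\tau$. The last factor in \eqref{eq:UU0} is at most $2$ if $n\le5$, and at most $3n/8$ if $n\ge6$. In both situations, $\kappa(U-U_0)/\tau\le2(b-1)y$. By \eqref{eq:Psilow}, $\Psi(\ell)>\kappa U/\tau$, which contradicts Proposition \ref{prop:locate} i). This case covers $n=2$ and $n=3$ entirely.

\medskip\noindent
\emph{Case 2: $n\in\{4,5\}$ and $\theta>1/2$.}
Apply Proposition \ref{prop:locate} ii) with $j=n$ and $s=6$. As $5.1<v\le6$, one has $(2v-6)/v^2>1/6.2$. Writing $(n\theta)^2=\frac n{n-1}\E[K(K-1)]$, we get
\[
0\le\sum_{k=1}^n d_k\,\theta^k(1-\theta)^{n-k},\qquad d_k=\binom nk\Big(6.2\,\pi_k(6)-\frac{n\,k(k-1)}{n-1}\Big).
\]
By Lemma \ref{lem:pareto} iv), the coefficients $d_k$ are bounded above by
\[
(4.2,\ 1.7,\ -4.6,\ -1.7)\quad(n=4),\qquad (5.2,\ 4.5,\ -6.5,\ -3.9,\ -0.006)\quad(n=5).
\]
In each list the positive terms come first, and the total is negative. The sum is therefore negative for $1/2\le\theta\le1$, a contradiction.

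\medskip\noindent
\emph{Case 3: $n\ge6$ and $\theta>1/2$.}
We first show that $X$ is close to the equality case. Put $\varepsilon=1-\theta$ and apply Proposition \ref{prop:locate} ii) with $j=6$ and $s=7$, so that $6\le v\le7$. Subtract from both sides $5\theta^2=\E[K(K-1)]/6$, where $K$ is now binomial $(6,\theta)$. The left-hand side becomes
\[
\theta^2\,\frac{(v-6)(42-5v)}{v^2}\ge\theta^2\,\frac{v-6}7.
\]
By the table, the right-hand side becomes at most
\[
0.858\,\theta\varepsilon^5+0.84\,\theta^2\varepsilon^4-2.92\,\theta^3\varepsilon^3-4.05\,\theta^4\varepsilon^2-0.996\,\theta^5\varepsilon+0.003\,\theta^6.
\]
The first four terms have a non-positive sum, since $\varepsilon\le\theta$. It follows that $(v-6)/7+0.996\,\varepsilon\le0.003$. In particular $v<7$, so $v=6bt/n$, and
\[
(bt/n-1)+\varepsilon\le0.0035.
\]
Introduce
\[
\eta=\frac tn-1,\qquad \gamma=1-\frac{\E[X]}2=1-\frac\theta b=\E\Big[1-\frac X2;X\le1\Big].
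\]
Then $0\le\eta\le0.0035$ and $0\le\gamma\le\varepsilon+b-1\le0.0035$.

We now use the stationarity condition $\E[2t-S;S>t]=0$, in the form
\begin{equation}\label{eq:stat}
2n(\eta+\gamma)=\E[2t-S;S\le t].
\end{equation}
For $z\ge1/t$, one has $(2t-S)\mathbf 1_{S\le t}\le te^{z(t-S)}$. Lemma \ref{lem:compare} ii) and the exponential comparison give
\[
\E[e^{z(1-X)};X>1]\le\frac2{2+z}.
\]
Split the expectation in \eqref{eq:stat} according to the event $B=\{\min_iX_i\le1\}$.

On $B^c$, there is no contribution if $\eta=0$. If $\eta>0$, take $z=1/\eta-2$. The contribution is at most
\[
t\,(2\eta e^{1-2\eta})^n\le t\,(2e\eta)^2\le t\eta.
\]
On $B$, take $z=2$, and set $\alpha=\E[e^{2(1-X)};X>1]$, $\beta=\E[e^{2(1-X)};X\le1]$. Then $\alpha\le1/2$. Also $\beta\le e^2\gamma$, since $e^{-2x}\le1-x/2$ on $[0,1]$. Hence $e^{2\eta}(\alpha+\beta)\le0.53$, and the contribution is at most
\[
te^{2n\eta}\big((\alpha+\beta)^n-\alpha^n\big)\le t\,e^{2+2\eta}\gamma\,n\,(0.53)^{n-1}\le1.9\,t\gamma.
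\]
Here we used $n(0.53)^{n-1}<0.251$ for $n\ge6$.

Thus \eqref{eq:stat} gives $2(\eta+\gamma)\le1.0035\,(\eta+1.9\gamma)$, which forces $\eta=\gamma=0$. So $t=n$, and $p=1$ because $\gamma\ge(1-p)/2$.
\end{proof}

\subsection{The propensity of a pool}\label{sec:prop}

\begin{theorem}\label{thm:p}
Let $X$ be a risk and $S_n$ the sum of $n\ge2$ independent copies of $X$. For any pair of $X$ and any pair of $S_n$,
\[
p_{S_n}\ge\min(1,n/\kappa^2)\,p_X.
\]
\end{theorem}

\begin{proof}
Assume on the contrary that $q<p$ and $q<np/\kappa^2$. The second inequality means $t>\kappa\sqrt\ell$. In particular Proposition \ref{prop:locate} i) applies, and $\sqrt\ell\,\Psi(\ell)<U$.

\medskip\noindent
\emph{Step 1: $\Lambda>3$.} If $\Lambda\le3$, then $y\le3$. By \eqref{eq:Psilow}, Lemma \ref{lem:elem} iii) and \eqref{eq:UU0},
\[
\sqrt\ell\,\Psi(\ell)\ge U_0+(b-1)y\Big(2+\frac y2\Big)\ge U_0+(b-1)y\Big(\frac12+\frac38(3+y)\Big)\ge U,
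\]
a contradiction.

\medskip\noindent
\emph{Step 2: $q>0.8$.} The choice $\delta=1/3$ gives $\Psi(\ell)\ge\Psi(\Lambda)\ge\frac{32}{27}(\Lambda-\frac98)$. Moreover,
\[
4bU=(\Lambda-\theta)(\Lambda+2-2\theta)\le\Lambda(\Lambda+2-3\theta),\qquad qb^2t^2=\Lambda\ell\ge\Lambda^2.
\]
Since $27\kappa/128<1.078$, Proposition \ref{prop:locate} i) yields
\begin{equation}\label{eq:q}
\frac1{\sqrt q}\le\frac{bt}\Lambda\le1.078\,\frac{\Lambda+2-3\theta}{\Lambda-9/8}.
\end{equation}
The last fraction decreases in $\theta\in[0,1]$ and in $\Lambda>9/8$. Taking $\theta=0$ and $\Lambda=3$ shows that $\sigma:=\sqrt q>0.34$, so that $26q>3$. By assumption, $\theta\ge p>q$ and $\Lambda\ge np>26q$. Inserting these bounds in \eqref{eq:q} gives
\[
1.078\,\sigma(23\sigma^2+2)-26\sigma^2+\tfrac98\ge0.
\]
This cubic has a positive leading coefficient and is positive at $0$. It is below $-0.17$ at $0.34$ and below $-0.005$ at $\sqrt{0.8}$. It is therefore negative between these two points, and $q>0.8$.

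\medskip\noindent
\emph{Step 3: conclusion.} Now $n>26q$ gives $n\ge21$, and $\varepsilon:=1-p<0.2$. Theorem \ref{thm:m} gives $t\le n$. As $S\le n$ requires $\min_iX_i\le1$, Markov's inequality yields
\[
1-q\le P(S\le n)\le(\alpha+\beta)^n-\alpha^n,
\]
where now $\alpha=\E[(2/3)^{X-1};X>1]$ and $\beta=\E[(2/3)^{X-1};X\le1]\le1.5\,\varepsilon$. By Lemma \ref{lem:compare} ii) and $Y\cx\widetilde Y$,
\[
\frac\alpha p\le\frac12+\frac13\cdot\frac23+\frac1{12}\cdot\frac49+\frac1{30}\cdot\frac8{27}+\frac1{20}\cdot\frac{16}{81}<0.78.
\]
Hence $\alpha+\beta\le0.78+0.72\,\varepsilon$.

If $\varepsilon\le0.05$, then $1-q\le1.5\,\varepsilon\,n\,(0.816)^{n-1}\le\varepsilon$, since $21(0.816)^{20}<0.37$. If $0.05\le\varepsilon\le0.2$, then $1-q\le(0.78+0.72\,\varepsilon)^{21}\le\varepsilon$ by convexity, since $0.816^{21}<0.02$ and $0.924^{21}<0.2$. In both cases $q\ge p$, a contradiction.
\end{proof}

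\subsection{Optimality of the constants}

The constant $\kappa$ is approached by rare losses with two competing thresholds. A single risk has a slight preference for the lower one, and the occurrence of two losses in the pool reverses this preference.

\begin{proposition}\label{prop:sharp}
For every $n\ge2$, the constants in Theorems \ref{thm:m} and \ref{thm:p} are optimal. This remains true among risks which take finitely many values and have a unique pair, with $p_X<1$.
\end{proposition}

\begin{proof}
A Bernoulli risk of parameter $p$ has the unique pair $(1,p)$, while $m_{S_n}\ge np$ and $p_{S_n}\le1$. Letting $p\uparrow1$ shows that the constants $n$ and $1$ cannot be improved. It remains to fix $c\in(2,\kappa)$, and to find risks for which $m_{S_n}/m_X$ is arbitrarily close to $c$ and $p_{S_n}/p_X$ to $n/c^2$.

Take a finite set $G\subset[1,\infty)$ containing $1$ and $c$, and weights $w_g\in(0,1]$, $g\in G$, with $w_1=1$. Consider the following maximum of lowered tangents to the hyperbola:
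\[
\phi(s)=\max_{g\in G}\,w_g\frac{(2g-s)_+}{g^2}.
\]
This function is convex and piecewise linear. It equals $2-s$ for $s\le1$ and vanishes for large $s$. Thus $\phi=\pi_V$, for a variable $V\ge1$ with mean $2$ and finitely many values. Moreover $R_V\le1$, with equality exactly at those $g\in G$ for which $w_g=1$.

Choose $w_c=1$, and $w_g=1-\varepsilon$ for $g\ne1,c$. When $\varepsilon\to0$ and $G$ becomes dense in $[1,\infty)$, $\phi$ tends to $\pi_Y$, so $V$ tends to $Y$ in law. If $V'$ is an independent copy of $V$, then
\[
R_{V+V'}(c)=c\big(4-c+\E(c-V-V')_+\big)\longrightarrow R_2(c)>3.
\]
We may therefore fix $V$ such that $R_{V+V'}(c)>3=R_{V+V'}(1)$.

Let $X$ equal $V$ with probability $p$ and $0$ otherwise. Then $(2,p)$ is a pair of $X$. As $p\to0$, uniformly in $s\ge0$,
\[
\frac{R_{S_n}(s)}{np(1-p)^{n-1}}=R_V(s)+\frac{n-1}2\,p\,R_{V+V'}(s)+O(p^2).
\]
The first term shows that the maximizers of $R_{S_n}$ can accumulate only at $1$ or $c$. The second excludes $1$: along maximizers tending to $1$, the right-hand side would be at most $1+\frac32(n-1)p+o(p)$, which is less than its value at $c$. So all thresholds $t$ of $S_n$ tend to $c$, and $p_{S_n}=r_{S_n}/t^2\sim np/c^2$.

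Finally, for each fixed small $p$, lower $w_c$ slightly. Then $(2,p)$ becomes the only pair of $X$. The function $R_{S_n}$ changes uniformly by an arbitrarily small amount, so its maximizers stay arbitrarily close to the set of the previous ones, and the two limits are preserved.
\end{proof}

This completes the proof of \eqref{eq:main}. Since $5<\kappa<6$ and $26<\kappa^2<27$, the question of the introduction has the following answer.

\begin{corollary}[Critical pool sizes]\label{cor}
Let $n\ge2$, and let $\overline X_n$ be the average of $n$ independent copies of $X$.
\begin{enumerate}
\item[i)] One has $m_{\overline X_n}\le m_X$ for every risk $X$ if and only if $n\ge6$. The inequality is then strict unless $p_X=1$.
\item[ii)] One has $p_{\overline X_n}\ge p_X$ for every risk $X$ if and only if $n\ge27$.
\end{enumerate}
\end{corollary}

\section{Numerical illustrations and role of the assumptions}\label{sec:illus}

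The worst-case ratios \eqref{eq:main} take the following approximate values.
\[
\begin{array}{c|ccccccc}
n&2&3&4&5&6&26&27\\ \hline
\sup\, m_{\overline X_n}/m_X&2.553&1.702&1.277&1.021&1&1&1\\
\inf\, p_{\overline X_n}/p_X&0.077&0.115&0.153&0.192&0.230&0.997&1
\end{array}
\]
In a magnitude-propensity plot, the point of $\overline X_n$ lies weakly to the left of that of $X$ from $n=6$ on, and also weakly above it from $n=27$ on.

The next examples show that neither independence nor identical distribution can be dropped, and that the bounds are one-sided. All of them are obtained by comparing scores, as $M\to\infty$.

\begin{example}[Exchangeable risks]
Fix $n\ge2$. With probability $0.9/(nM^2)$, let all the $X_i$ equal $M$. Otherwise, let one of them, chosen uniformly, equal $1$, and the others $0$. For $X_1$, the scores at $0,1,M$ tend to $1/n^2$, $1/n$, $0.9/n$, so $m_{X_1}\to1$. For $S_n$, the scores at $1$ and $nM$ tend to $1$ and $0.9n$, so $m_{S_n}=nM$ for large $M$. The ratio of the magnitudes is unbounded, and that of the propensities tends to $0$.
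\end{example}

\begin{example}[Independent risks with different laws]
Let $X$ and $X'$ be independent, each equal to $M^2$ with probability $0.9/M^4$. Let $X=1$ otherwise. Let $X'=M$ with probability $1/M^2$, and $X'=0$ on the remaining event. Then $m_X\to1$ and $m_{X'}\sim M$. The scores of $X+X'$, in the order of its six atoms, tend to $1,1,1.8,0.9,0,0$. Hence $m_{X+X'}\sim M^2$, and no multiple of $m_X+m_{X'}$ bounds $m_{X+X'}$.
\end{example}

\begin{example}[No reverse bounds]
Let $X=M$ with probability $1.5/M^2$, and $X=1$ otherwise. For large $M$, its pair is $(M,1.5/M^2)$. For a pool of $n\ge2$ independent copies, the scores of the two lowest atoms tend to $n^2$ and $1.5n$, and the others tend to $0$. Thus $(m_{S_n},p_{S_n})\to(n,1)$. Pooling two risks can already divide the magnitude, and multiply the propensity, by arbitrarily large factors.
\end{example}

\section{Conclusion}\label{sec:conclusion}

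\subsection{Summary}

The magnitude is not monotone in the convex order, yet it obeys a distribution-free diversification principle for non-negative, square-integrable i.i.d.\ losses. We have found the exact worst-case effect of pooling on each coordinate of the pair, for every pool size. A single constant $\kappa$ governs both coordinates. It marks the largest threshold at which two simultaneous Pareto losses can compete with the threshold of a single one, and it gives the critical sizes $6$ and $27$.

\subsection{Perspective}

We leave two extensions open.
\begin{enumerate}
\item[(a)] \emph{Unequal shares.} For a portfolio $\sum_iw_iX_i$ of i.i.d.\ risks, which weights guarantee a magnitude at most $m_X$? Corollary \ref{cor} settles equal weights only.
\item[(b)] \emph{Three points.} For the quantization on $\{0,m_1,m_2\}$ of \cite{FP,BGMO}, is there a critical pool size for the large magnitude $m_2$? Our argument relies on the reduction to one threshold, and does not apply as it stands.
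\end{enumerate}

\section*{Appendix: proof of Lemma \ref{lem:elem}}

We use repeatedly that $\Psi$ is increasing, and that $(1-x/j)^j$ increases with $j\ge x$ for $x>0$.

\medskip\noindent
i) For fixed $y$, the integral formula shows that $h$ decreases with $n$, whereas $U_0=\frac y4(2+\frac{n-2}{n-1}y)$ increases. It is thus enough to treat $n=5$ and $0<p\le1/2$, where $U_0=2p+3p^2$. Take $\delta=p/(1+2p)$. The inequality $(1+\delta)((1-\delta^2)h-1)>U_0$ is equivalent to $D>N/h$, with
\[
D=(1+p)(1+3p)^2,\qquad N=(1+2p)^2(1+5p+7p^2+6p^3).
\]
Since $1/h=1-2p+2p^2-p^3+p^4/5$, expansion gives
\[
D-\frac Nh=\frac{p^4}5\Big((14-41p^2)+(6p-34p^3)+(68p^4-24p^5)\Big).
\]
On $[0,1/2]$, the three brackets are at least $3.75$, $-1.25$ and $0$.

\medskip\noindent
ii) Put $\lambda=np$ and
\[
Q=\frac{16}{3n}U_0=\frac{4\lambda}3\Big(\frac{2(n-1)}{n^2}+\frac{(n-1)(n-2)}{n^3}\lambda\Big).
\]
For fixed $\lambda$, $Q$ decreases with $n\ge6$, whereas $h=\lambda/(1-(1-\lambda/n)^n)$ increases.

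Suppose first that $\lambda\le3$. It is then enough to treat $n=6$ and $p\le1/2$, where $Q=\frac{20}9p+\frac{40}9p^2$. Let $\tilde h=1+2.5p+2.9p^2$. One has
\[
1-\frac{\tilde h}h=\frac{p^2}{60}\big(1+85p-265p^2+295p^3-149p^4+29p^5\big)\ge\frac{p^3}{12}\big(17-53p+44p^2\big)\ge0,
\]
as the last quadratic has a negative discriminant. So $h\ge\tilde h$. With $\delta=p/2$,
\[
\Psi(\tilde h)\ge2.5p+3.9p^2+p^3\big(0.7-1.0375p-0.3625p^2\big)\ge2.5p+3.9p^2\ge Q.
\]

Suppose now that $3\le\lambda\le n/2$. Since $h\ge\lambda$, the choice $\delta=1/4$ gives $\Psi(h)\ge\frac{75}{64}\lambda-\frac54$. As $Q$ is convex in $\lambda$, it suffices to check the two endpoints. At $\lambda=3$, one has $Q\le\frac{20}9<\frac{145}{64}$, which also settles $n=6$. At $\lambda=n/2$ with $n\ge7$,
\[
Q=\frac{(n-1)(n+2)}{3n}\le\frac{n+1}3\le\frac{75n}{128}-\frac54.
\]

\medskip\noindent
iii) Put $x=y/2\le3/2$. From $(1-up)^{n-1}\le e^{-uy}$ and the standard bound $x\coth x\ge1+x^2/3-x^4/45$, we get
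\[
h\ge\frac y{1-e^{-y}}=x+x\coth x\ge1+x+\frac{x^2}4=\sigma^2,\qquad \sigma:=1+\frac y4.
\]
Take $\delta=1-1/\sigma\le3/7$. Then
\[
\sqrt h\,\Psi(h)\ge\sigma\Psi(\sigma^2)\ge(2\sigma-1)(2\sigma-2)=\frac{y(2+y)}4\ge U_0.
\]
This completes the proof of Lemma \ref{lem:elem}.\hfill$\square$

\end{document}
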